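# Learning from Label Proportions with Fewer Bags than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier is trained on bags of unlabeled instances with known class proportions. Reductions of multiclass LLP to learning with label noise call for at least as many bags as classes. We show that for linearly separable classes the obstacle to using fewer bags is computational. Statistically, the forward correction loss learns any number $C$ of classes from two bags of polynomial size. In the statistical query model, however, *every* choice of $B$ bags forces cost $d^{\Omega(C/B)}$ in dimension $d$. For single-index classifiers we give bags and an algorithm that attain this exponent. For uniformly random label proportions there is a sharp threshold: $C$ bags allow learning in polynomial time, while $C-\log^9C$ bags admit no statistical query learner of polynomial cost. The lower bounds hold at constant error and inverse polynomial margin. They carry over to label noise, where the first one covers every noise transition matrix of low rank.

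## 1 Introduction

Learning from label proportions (LLP) replaces individual labels by a summary. The training instances come in bags, and the learner is told only what fraction of each bag belongs to each class. Zhang, Wang and Scott (2022), building on Scott and Zhang (2020), gave the multiclass problem a theoretical footing by treating the identity of a bag as a noisy label. Training then uses the forward correction (FC) loss of Patrini et al. (2017).

With $C$ classes, their analysis needs groups of $C$ bags with linearly independent proportions. A rank condition of this kind goes back to Quadrianto et al. (2009). It becomes restrictive when classes are many and bags are large. For instance, the largest bag size in the CIFAR10 experiments of Zhang et al. leaves 20 bags, and the same protocol with 100 classes could not form one group.

Can the condition be dropped? If the classes may overlap, a rank-deficient family of mixtures does not determine its components. If the classes are separable, this objection disappears, and minimizing the FC loss succeeds with two bags. The loss is not convex, so the question becomes whether any efficient method can match it. We answer this in the statistical query (SQ) model of Kearns (1998). For linear classifiers with a margin, the results are as follows.

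| Goal | Number of bags |
|---|---|
| Polynomial sample size | $2$ |
| Polynomial SQ cost, best possible proportions | $\Theta(C)$ |
| Polynomial SQ cost, uniformly random proportions | between $C-\log^9C$ and $C$ |

The last row concerns the distribution of proportions used in the experiments of Zhang et al. For such bags, their requirement of $C$ bags is necessary up to an additive polylogarithmic term.

**Additional related work:** The closest results concern multiclass linear classification under label noise. Diakonikolas, Ma, Ren and Tzamos (2025) prove superpolynomial SQ lower bounds when the noise distribution of one class is a convex combination of the others. Diakonikolas, Iakovidis, Kane and Zarifis (2025) obtain a $d^{\Omega(C)}$ bound under Gaussian features, for a noise matrix constructed for that purpose. Here the matrix is not ours to choose. It is an arbitrary matrix of given rank, or a random one, and no class has to be a mixture of others.

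Within LLP, Busa-Fekete et al. (2025) and Applebaum et al. (2025) study sample complexity as the number of i.i.d. bags grows. Saket (2021) proves hardness of fitting halfspaces to small, adversarially composed bags. We credit the sources of individual techniques where they are used.

**Contributions and Outline:** Section 2 sets up the model and records two baselines that follow from standard arguments. Section 3 proves the lower bound for every choice of bags (Theorem 5). Section 4 gives an algorithm that matches it for single-index classifiers (Theorem 6 and Corollary 7). Section 5 proves a second lower bound, for matrices of nearly full rank (Theorem 9), and derives the threshold for random bags (Theorem 10). All proofs are in the appendix.

## 2 Few Bags and the Forward Correction Loss

### 2.1 Probabilistic Model

Write $[n]=\{1,\dots,n\}$, let $\Delta^C$ be the probability simplex in $\mathbb R^C$, and write $P\phi=\int\phi\,dP$. Let $P=(P_1,\dots,P_C)$ be class-conditional distributions on $\mathbb R^d$.

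A *design* is a matrix $\Gamma\in\mathbb R^{B\times C}$ with rows $\gamma_1,\dots,\gamma_B\in\Delta^C$. The instances of bag $b$ are independent draws from
$$Q_b=\sum_{c=1}^C\gamma_b(c)P_c .$$
The learner knows $\Gamma$, as in the LLPFC-ideal algorithm of Zhang et al. The risk of a classifier $h$ is its 0-1 risk under the uniform prior,
$$\mathcal R(h)=\frac1C\sum_cP_c(h(X)\ne c).$$

**Definition 1.** Let $\rho\in(0,1]$. We write $P\in\mathcal L(d,\rho)$ if there are $w_1,\dots,w_C$ in the Euclidean unit ball such that, for every $c$ and $P_c$-almost every $x$,
$$\|x\|_2\le1,\qquad\langle w_c-w_{c'},x\rangle\ge\rho\quad\text{for all }c'\ne c .$$
The **single-index** subfamily $\mathcal L_1(d,\rho)$ requires in addition a vector $u$ in the unit ball and intervals $I_1,\dots,I_C\subset[-1,1]$, at mutual distance at least $\rho$, such that $\langle u,x\rangle\in I_c$ holds $P_c$-almost surely. The order of the intervals is unknown.

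### 2.2 Two Bags Suffice Statistically

Choose a bag uniformly at random, draw $X$ from it, and take the bag index as a noisy label $\tilde Y$. If no column of $\Gamma$ vanishes, this is a label noise problem with class prior and transition matrix
$$\sigma(c)=\frac1B\sum_b\gamma_b(c),\qquad T(b,c)=\frac{\gamma_b(c)}{B\sigma(c)} .$$
The FC log loss of the prediction $h(x)$ is $-\log T(\tilde y,h(x))$. It is defined whether or not $T$ is invertible. Put
$$\Delta(\Gamma)=C\min_{c\ne c'}\sigma(c)\Big(1-\sum_b\sqrt{T(b,c)T(b,c')}\Big).$$
This is positive exactly when no two columns of $\Gamma$ are proportional.

**Proposition 2.** *Let $P\in\mathcal L(d,\rho)$. Let $\hat h$ minimize the empirical FC log loss over linear classifiers whose weight vectors lie in a smallest $\rho/3$-net of the unit ball. Then $\mathcal R(\hat h)\le\epsilon$ with probability at least $1-\delta$, provided the sample size is at least*
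$$\frac{Cd\log(7/\rho)+\log(1/\delta)}{\Delta(\Gamma)\,\epsilon}.$$
*The two-bag design $\gamma_1(c)\propto c$, $\gamma_2(c)\propto C+1-c$ has $\Delta(\Gamma)\ge1/(2(C+1)^2)$.*

### 2.3 The Exponent of a Design

An *SQ learner* with tolerance $\tau\le1$ adaptively submits $q$ queries $(b,\phi)$, where $\phi:\mathbb R^d\to[-1,1]$. Each answer is within $\tau$ of $Q_b\phi$. The learner may be randomized and may output any classifier. It has *error* $\epsilon$ on a family if its expected risk is at most $\epsilon$ for every member of the family and all valid answers.

Its *cost* is $q/\tau^2$. Up to a logarithm, this many instances suffice to answer all queries with fresh data. Gradient methods for the FC loss or for proportion matching use the bags only through averages, and the model treats the sampling error of those averages as adversarial.

**Definition 3.** The **exponent** $\alpha(\Gamma)$ is the infimum of the numbers $a$ with the following property. For every $\epsilon>0$ there is $K=K(\Gamma,\epsilon)$ such that, for all $d$ and $\rho$, some SQ learner has error $\epsilon$ on $\mathcal L(d,\rho)$ and cost at most $K(d/\rho)^a$. Replacing $\mathcal L$ by $\mathcal L_1$ defines $\alpha_1(\Gamma)\le\alpha(\Gamma)$.

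The factor $K$ is unrestricted. Hence a family of designs with unbounded exponents admits no learner of polynomial cost, even if the cost may carry an arbitrary factor depending on $C$, $\epsilon$ and the conditioning of $\Gamma$.

**Proposition 4.** *If $\Gamma$ has rank $C$, then $\alpha(\Gamma)\le4$. The learner runs in time polynomial in $B,C,d,1/\rho,1/\epsilon$ and the norm of a left inverse of $\Gamma$.*

Our lower bounds also apply to label noise. Given any transition matrix and a uniform class prior, the conditional laws of $X$ given $\tilde Y$ are the bags of the design obtained by normalizing the rows of the matrix. One statistical query about $(X,\tilde Y)$ can be answered by one query to each bag.

## 3 A Lower Bound for Every Design

**Theorem 5.** *Let $\Gamma$ be any design of rank at most $B$, where $C\ge8(B+1)$. For an integer $N\ge2$ set*
$$d=4C^5N,\qquad\rho=\frac1{9C^{11}\sqrt N}.$$

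1. *Every SQ learner with error $1/12$ on $\mathcal L(d,\rho)$ has cost at least $\frac1{12}N^{C/(2B+2)}$.*
2. *Every SQ learner with error $1/(6C)$ on $\mathcal L_1(d,\rho)$ has cost at least $\frac1{6C}N^{C/(2B+2)}$.*

*In particular, $\alpha(\Gamma)\ge\alpha_1(\Gamma)\ge C/(3B+3)$.*

No sequence of designs with $o(C)$ bags therefore permits polynomial cost. For the two-bag design and $N=2$, the FC loss needs $\mathrm{poly}(C)$ instances, while every SQ learner has cost $2^{\Omega(C)}$.

The bound is stable under perturbation. If each row of $\Gamma'$ is within $\tau/2$ in 1-norm of the corresponding row of $\Gamma$, a learner for $\Gamma'$ with tolerance $\tau$ is a learner for $\Gamma$ with tolerance $\tau/2$. So the gap also occurs for invertible matrices that are close to low rank.

The proof uses the moment matching strategy of Diakonikolas, Kane and Stewart (2017). We place each class at one value of a hidden statistic, so that in every bag this statistic has binomial moments up to order $k$. The difficulty is to do this for an arbitrary $\Gamma$. There are about $Bk$ linear constraints, and each class may contribute only one location. The colorful Carathéodory theorem supplies the locations once $C$ exceeds the number of constraints. We apply it to tensor products, in the manner of Sarkaria's (1992) proof of Tverberg's theorem.

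## 4 A Matching Algorithm

Let $2\le B\le C$ and $r=\lceil C/\lfloor B/2\rfloor\rceil$. Partition the classes into $\lfloor B/2\rfloor$ nonempty groups of size at most $r$. If $c$ is the $i$-th class of a group $G$, put $\theta_c=i/(|G|+1)$.

The *paired design* has two bags supported on each group $G$. The bag $Q_G^+$ has proportions proportional to $\theta_c$, and $Q_G^-$ has proportions proportional to $1-\theta_c$. The algorithm first learns the labels inside each group and then trains on the imputed labels.

> **Algorithm 1** (parameters: a degree $m$ and a step size $\xi$)
>
> 1. For each group $G$, set $g\leftarrow0$ and repeat:
>    - Consider all $\phi=\pm p\cdot\mathbb 1\{\lfloor(|G|+1)g\rfloor=i\}$, where $p$ is a monomial of degree at most $m$ and $0\le i\le|G|+1$.
>    - For each $\phi$, estimate $\frac12\big(Q_G^+[(1-g)\phi]-Q_G^-[g\phi]\big)$ to within $\xi$.
>    - If some estimate is at least $2\xi$, replace $g$ by $g+\xi\phi$ clipped to $[0,1]$. Otherwise stop, and let $\hat y_G(x)$ be the class $c\in G$ with $\theta_c$ nearest to $g(x)$.
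> 2. Run the subgradient method of Appendix A.2, using $\frac{|G|}2(Q_G^++Q_G^-)[\phi\,\mathbb 1\{\hat y_G=c\}]$ in place of $P_c\phi$ for $c\in G$.

**Theorem 6.** *With the paired design and suitable parameters, Algorithm 1 has error $\epsilon$. Its cost and running time are at most*

1. *$(2d/\rho)^{O(r)}\,\mathrm{poly}(C/\epsilon)$ on $\mathcal L_1(d,\rho)$;*
2. *$(2d/\rho)^{O(r^2\log(2r)\log(2/\rho))}\,\mathrm{poly}(C/\epsilon)$ on $\mathcal L(d,\rho)$.*

The ingredients are known. Step 1 is a version of Kalai's (2007) method for nested halfspaces. Part 2 uses Newman's (1964) rational approximation, as in Beigel, Reingold and Spielman (1995) and Klivans and Servedio (2008). The purpose of the theorem is to show that $C/B$ is the right quantity in Theorem 5.

**Corollary 7.** *For $2\le B\le C/8-1$, the infimum of $\alpha_1(\Gamma)$ over designs with at most $B$ bags is $\Theta(C/B)$, with universal constants.*

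## 5 Random Bags

### 5.1 Designs that Tolerate Deletions

Theorem 5 says nothing when $B$ is close to $C$. In that range, hardness has a different source: the remaining classes can compensate for the absence of any small set of classes. Let $\bar\Gamma$ be $\Gamma$ with the row $(1/C,\dots,1/C)$ appended. Note that $\bar\Gamma\mathbf 1=\mathbf 1$.

**Definition 8.** A design $\Gamma$ **tolerates $t$ deletions** if the following hold for every $E\subset[C]$ with $|E|\le t$.

1. The columns of $\bar\Gamma$ outside $E$ span its column space.
2. There is $\eta^E\in\mathbb R^C$ with $\bar\Gamma\eta^E=\mathbf 1$ that vanishes on $E$ and has entries in $(0,2)$ elsewhere.

**Theorem 9.** *If $\Gamma$ tolerates $t\ge2$ deletions, then*
$$\alpha(\Gamma)\ge\frac1{24}\sqrt{\frac t{\log(4C)}} .$$
*This remains true if Definition 3 is restricted to $\epsilon=1/4$.*

In the construction, all classes outside a small hidden set $E$ are almost tied. The winner is chosen with weights close to $\eta^E$, so the bag index reveals almost nothing about $E$. A small shift of the winner's features breaks the tie. We then adjust the weights to cancel the effect of this shift on all low-order statistics *exactly*. This allows the tolerance to be far smaller than the margin.

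Two devices are borrowed. Polynomials adapted to the central values of a hidden sum appear in Daniely (2016) and Diakonikolas and Kane (2022). Small shifts are used by Nasser and Tiegel (2022) and by Diakonikolas, Ma, Ren and Tzamos (2025).

### 5.2 The Threshold

**Theorem 10.** *Let $\gamma_1,\dots,\gamma_B$ be independent and uniform on $\Delta^C$. There are universal constants $A,a>0$ for which the following hold.*

1. *If $B\ge2$, then $\Delta(\Gamma)>0$ almost surely.*
2. *If $B\ge C$, then $\alpha(\Gamma)\le4$ almost surely. With probability $1-O(1/C)$, the learner runs in time $\mathrm{poly}(C,d,1/\rho,1/\epsilon)$.*
3. *If $C-B\ge A\log^6C$, then with probability $1-O(1/C)$,*
$$\alpha(\Gamma)\ge a\,\frac{(C-B)^{1/4}}{\log^2C},$$
*already for $\epsilon=1/4$.*

*In particular, if $B\le C-\log^9C$, then $\alpha(\Gamma)\to\infty$ in probability as $C\to\infty$.*

## 6 Conclusions and Future Work

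For separable classes, the FC loss can learn from two bags. An SQ learner of polynomial cost needs $\Omega(C)$ bags under any design, and almost exactly $C$ under a random design.

The lower bounds are unconditional, but they apply only to SQ learners, and the hard distributions depend on the design. Two gaps remain. For general linear classifiers, the exponents in Theorems 5 and 6 are $C/B$ and roughly $(C/B)^2\log(1/\rho)$, so they match only in the single-index case. We also do not know whether $C-1$ random bags already rule out polynomial cost.

## A Proofs of Results from Section 2

### A.1 Proof of Proposition 2

There are at most $(7/\rho)^{Cd}$ candidates. Rounding the true weights to the net gives a candidate $h^*$ of zero risk. If $\mathcal R(h)>\epsilon$, then, since $\tilde Y$ is independent of $X$ given the true class,
$$\mathbb E\sqrt{\frac{T(\tilde Y,h(X))}{T(\tilde Y,h^*(X))}}\le1-\Delta(\Gamma)\mathcal R(h)\le e^{-\Delta(\Gamma)\epsilon}.$$
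By Markov's inequality, the loss of $h$ on $n$ samples is at most that of $h^*$ with probability at most $e^{-n\Delta(\Gamma)\epsilon}$. A union bound gives the first claim.

For the two-bag design, $\sigma$ is uniform and $T(1,c)=c/(C+1)$. Now use $1-\sum_b\sqrt{p_bp'_b}\ge\frac12\mathrm{TV}(p,p')^2$. ∎

### A.2 Proof of Proposition 4

We use the standard SQ form of subgradient descent (see Feldman, Guzmán and Vempala, 2017). On the Frobenius ball of radius $\sqrt C$, consider
$$F(W)=\frac1C\sum_cP_c\Big[\max_{c'}\big(\mathbb 1\{c'\ne c\}+\langle w_{c'}-w_c,x\rangle/\rho\big)\Big].$$
This function is convex and $\sqrt2/\rho$-Lipschitz. It has minimum zero and bounds the risk of the classifier with weights $W$.

Each entry of a subgradient is $1/\rho$ times an average of $C$ numbers $P_c\phi$ with $|\phi|\le1$. Suppose these are known to within
$$\tau_0=\frac{\rho\epsilon}{4C\sqrt d}.$$
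Then the subgradient has Frobenius error at most $\epsilon/(4\sqrt C)$, which adds at most $\epsilon/2$ to the optimization error. Projected subgradient descent with averaging therefore reaches $F\le\epsilon$ in $O(C/(\rho\epsilon)^2)$ steps, each using $C^2d$ such numbers.

A left inverse of $\Gamma$ expresses $P_c\phi$ as a linear combination of the $Q_b\phi$. The total cost is at most $K(\Gamma,\epsilon)\,d^2/\rho^4$. ∎

## B Proofs of Results from Section 3

### B.1 Hiding a Template

Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$, and write $|z|$ for the integer sum of the coordinates of $z\in\mathbb Z_M^n$. A distribution is *$k$-wise uniform* if its marginal on any $k$ coordinates is uniform.

A *template* consists of a finite set $\mathcal J$ and probability measures $\mu_1,\dots,\mu_C$ on $\mathcal J\times\mathbb Z_M^n$. It is *$k$-hidden* if, for all $b$ and $j$, the measure $\sum_c\gamma_b(c)\mu_c(\{j\}\times\cdot)$ is a multiple of a $k$-wise uniform distribution. Writing $\mu_c(j)$ for the mass of index $j$, define its *ambiguity* as
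$$\epsilon_0=\frac1C\sum_{j\in\mathcal J}\Big(\sum_c\mu_c(j)-\max_c\mu_c(j)\Big).$$

Measures of total mass at most one can be *padded* to a template. Give each class a new private index, and put its missing mass there with $z$ uniform. Private indices satisfy the hiding condition and contribute nothing to $\epsilon_0$.

A *key* is a pair $(l,s)\in[N]^n\times\mathbb Z_M^n$. Given a key, define $P_c$ as follows. Draw $(J,Z)\sim\mu_c$. Form $U\in\mathbb Z_M^{n\times N}$ with $U_{i,l_i}=Z_i+s_i \bmod M$, and with all other entries independent and uniform. Output $X=\Phi(J,U)$, where the feature map $\Phi$ does not depend on the key.

**Lemma 11.** *Suppose the template is $k$-hidden. An SQ learner with error $\epsilon$ for every key has cost at least $(\epsilon_0-\epsilon)N^{k+1}$.*

*Proof.* The first step is the pattern matrix computation of Sherstov (2011). Let $Q_b^0$ be the law of $\Phi(J,U)$ when $J$ has its law in bag $b$ and $U$ is independent and uniform. We claim that for every query,
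$$\mathbb E_{l,s}\big(Q_b\phi-Q_b^0\phi\big)^2\le N^{-(k+1)}.\tag{1}$$

By Jensen's inequality it suffices to prove this conditionally on $J=j$, so that $Z$ is $k$-wise uniform. Expand $U\mapsto\phi(\Phi(j,U))$ in the characters of $\mathbb Z_M^{n\times N}$, with coefficients $\hat\phi(\chi)$.

A character has mean zero unless it is supported in $\{(i,l_i):i\in[n]\}$. In that case it restricts to a character $\chi_l$ of $\mathbb Z_M^n$, and its mean is $\chi_l(s)\,\mathbb E\chi_l(Z)$. This vanishes when the support has size between $1$ and $k$. Distinct such characters have distinct restrictions, so they are orthogonal as functions of $s$. The left side of (1) is therefore at most
$$\sum_{|\mathrm{supp}\,\chi|>k}|\hat\phi(\chi)|^2\;\mathbb P_l\big(\mathrm{supp}\,\chi\subset\{(i,l_i)\}_i\big)\le N^{-(k+1)},$$
by Parseval's identity.

Let the oracle answer $Q_b^0\phi$ whenever this is valid, and $Q_b\phi$ otherwise. Fix the learner's randomness. Running it on the answers $Q_b^0\phi$ produces queries and an output $h_0$ that do not depend on the key. By (1) and Markov's inequality, the real run differs from this one for at most a fraction $q\tau^{-2}N^{-(k+1)}$ of keys.

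Averaging $P_c$ over the key makes $U$ uniform and independent of $J$. Hence
$$\mathbb E_{l,s}\mathcal R(h_0)\ge1-\frac1C\sum_j\max_c\mu_c(j)=\epsilon_0 .$$
Averaging over the learner's randomness gives $\epsilon\ge\epsilon_0-q\tau^{-2}N^{-(k+1)}$. ∎

### B.2 Matching Moments in Every Bag

For the rest of this appendix let $M=2$, $n=C^4$ and $k=\lfloor C/(2B+2)\rfloor$. Then $4\le k\le C/4$.

The next lemma is a weak form of a result of Boppana et al. (2019). We include a short perturbation proof in the spirit of Alon, Goldreich and Mansour (2003).

**Lemma 12.** *For every $c$ there is a $k$-wise uniform distribution on $\{0,1\}^n$ supported on $\{|z|\equiv c\bmod C\}$.*

*Proof.* Let $\nu$ have density $C\,\mathbb 1\{|z|\equiv c\}$ with respect to the uniform distribution, and let $\omega=e^{2\pi\mathrm i/C}$. For the parity $\chi_S$,
$$\nu\chi_S=\sum_{j=0}^{C-1}\omega^{-jc}\Big(\frac{1-\omega^j}2\Big)^{|S|}\Big(\frac{1+\omega^j}2\Big)^{n-|S|}.$$
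If $|S|\le2k$, this differs from $\mathbb 1\{S=\emptyset\}$ by at most $C\cos(\pi/C)^{n-2k}\le Ce^{-2C^2}$.

There are at most $(n+1)^k\le(2C)^C$ parities of degree at most $k$. Their Gram matrix under $\nu$ is thus $I+D$, where $D$ has matrix 1-norm at most $1/3$. The solution of $(I+D)v=e_\emptyset$ satisfies $\|v-e_\emptyset\|_1\le1/2$. So $p=\sum_Sv_S\chi_S$ is positive, and $p\nu$ is the required distribution. ∎

Let $\lambda_v$ be the uniform distribution on $\{z:|z|=v\}$.

**Lemma 13.** *Let $S\subset[C]$ with $|S|>C/2$. There are integers $v_c\in[0,n]$ with $v_c\equiv c\bmod C$, and a probability vector $\pi$ supported in $S$, such that:*

1. *for every $b$, the measure $\sum_c\gamma_b(c)\pi_c\lambda_{v_c}$ is a multiple of a $k$-wise uniform distribution;*
2. *$\max_c\pi_c\le2/3$.*

*Proof.* We use the colorful Carathéodory theorem (Bárány, 1982). It states that if each of $D+1$ subsets of $\mathbb R^D$ contains the origin in its convex hull, then one can choose a point from each so that the chosen points contain the origin in their convex hull.

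Let $V_0\sim\mathrm{Bin}(n,1/2)$ and $f(v)=(v^i-\mathbb EV_0^i)_{i=1}^k\in\mathbb R^k$. Let $a_c$ be the $c$-th column of $\Gamma$. For $c\in S$ consider the set
$$\big\{(1,a_c)\otimes f(v):0\le v\le n,\ v\equiv c\bmod C\big\}.$$
By Lemma 12, each of these sets has the origin in its convex hull. They lie in a common space of dimension at most $(B+1)k\le C/2<|S|$. We obtain $v_c$ and $\pi$ with
$$\sum_c\pi_cf(v_c)=0,\qquad\sum_c\gamma_b(c)\pi_cf(v_c)=0\quad\text{for all }b.$$
For $c\notin S$ put $v_c=c$.

A permutation-invariant distribution on $\{0,1\}^n$ is $k$-wise uniform exactly when $|z|$ has the first $k$ moments of $V_0$. This gives part 1.

For part 2, let $V$ equal $v_c$ with probability $\pi_c$. Its first four moments are those of $V_0$. By Cauchy–Schwarz,
$$\mathbb P(V\ne v)\ge\frac{(\mathbb E(V_0-v)^2)^2}{\mathbb E(V_0-v)^4}\ge\frac13,$$
since $V_0$ is symmetric about its mean and has kurtosis at most 3. ∎

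### B.3 Proof of Theorem 5

*The template.* Give each class a budget of one. While more than $C/2$ classes have budget left, apply Lemma 13 to those classes, obtaining $v^j$ and $\pi^j$ in round $j$. Put
$$\mu_c(\{j\}\times\cdot)=m_j\,\pi_c^j\,\lambda_{v_c^j},$$
with $m_j$ as large as the remaining budgets allow.

Each round exhausts a class, so there are at most $C$ rounds. At the end, $\sum_jm_j\ge C/2$. After padding we have a $k$-hidden template with $|\mathcal J|\le2C$ and
$$\epsilon_0\ge\frac1{3C}\sum_jm_j\ge\frac16 .$$
For part 2, stop after the first round and pad. Since $m_1\ge1$, this gives $\epsilon_0\ge1/(3C)$.

*The margin.* Let $\Phi(J,U)$ have the entries $\mathbb 1\{J=j\}$ and $\mathbb 1\{J=j\}U_{i,i'}$, all divided by $\sqrt{nN+1}$. It lies in the unit ball, and its dimension is at most $2C(nN+1)\le d$.

For every key,
$$|Z|=\sum_i\big(s_i+(1-2s_i)U_{i,l_i}\big)$$
is affine in $U$, with coefficients of 1-norm at most $2n$. On the index of round $j$, give class $c$ the score $2v_c^j|Z|-(v_c^j)^2$. On a private index, give score one to its owner and zero to the other classes. The $v_c^j$ are distinct integers for fixed $j$, so the true class always wins by at least one.

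Each score is linear in the unnormalized features, with coefficients of 1-norm at most $6Cn^2$. After normalization the margin is at least
$$\frac1{6Cn^2\sqrt{nN+1}}\ge\rho .$$

For the one-round template, consider the linear function that equals $|Z|$ on index 1 and $v_c^1$ on the private index of $c$. It equals $v_c^1$ on all of class $c$, and its coefficients obey the same bound. These distributions therefore lie in $\mathcal L_1(d,\rho)$.

Both parts now follow from Lemma 11 and $k+1\ge C/(2B+2)$. Finally $d/\rho=36C^{16}N^{3/2}$, so letting $N\to\infty$ gives $\alpha_1(\Gamma)\ge C/(3B+3)$. ∎

## C Proofs of Results from Section 4

Fix a group $G$. Let $\bar P=|G|^{-1}\sum_{c\in G}P_c$, let $y(x)$ be the true class, and put $\theta(x)=\theta_{y(x)}$. Then $Q_G^+=2\theta\bar P$ and $Q_G^-=2(1-\theta)\bar P$. The quantity estimated in Step 1 is therefore $\bar P[(\theta-g)\phi]$.

**Lemma 14.** *Suppose that for each $S\subset G$ there is a polynomial $p_S$ of degree at most $m$, with coefficients of 1-norm at most $\Lambda$, such that $\bar P$-almost surely $p_S\ge1$ when $y\in S$ and $p_S\le-1$ otherwise. Let $\beta>0$ and $\xi=\beta/(3(r+2)\Lambda)$. Then Step 1 makes at most $\xi^{-2}$ updates and ends with $\bar P|\theta-g|\le\beta$.*

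*Proof.* An update uses a function $\phi$ with $|\phi|\le1$ on the unit ball and $\bar P[(\theta-g)\phi]\ge\xi$. It lowers $\bar P(\theta-g)^2$ by at least $\xi^2$, and clipping can only lower it further. This bounds the number of updates.

Let $S_i=\{c\in G:\theta_c>i/(|G|+1)\}$. On the set where $\lfloor(|G|+1)g\rfloor=i$, we have $\theta>g$ if $y\in S_i$ and $\theta\le g$ otherwise. So $(\theta-g)p_{S_i}\ge|\theta-g|$ there.

Sum over $i$ and expand in monomials. If $\bar P|\theta-g|>\beta$, some candidate satisfies $\bar P[(\theta-g)\phi]\ge3\xi$, and the loop does not stop. ∎

*Proof of Theorem 6.* Under Lemma 14, $\bar P(\hat y_G\ne y)\le2(r+1)\beta$. The substitute for $P_c\phi$ in Step 2 then has bias at most $2r(r+1)\beta$. Take $\beta=\tau_0/(4r(r+1))$, with $\tau_0$ from Appendix A.2, and query the bags in Step 2 with tolerance $\tau_0/(2r)$. The output has risk at most $\epsilon$. Cost and time are polynomial in $(d+1)^m,\Lambda,C,1/\rho$ and $1/\epsilon$. It remains to construct $p_S$.

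*Part 1.* Order the intervals $I_c$, $c\in G$. Take the midpoint $x_j$ of each gap across which membership in $S$ changes. With the appropriate sign,
$$p_S(x)=\pm(2/\rho)^r\prod_j(\langle u,x\rangle-x_j)$$
has the required values. Its degree is at most $r$, and we may take $\Lambda=(2(\sqrt d+1)/\rho)^r$.

*Part 2.* Put $L=\lceil\log_2(2/\rho)\rceil$, $e=\lceil\log_9(4r)\rceil$ and
$$H(z)=\prod_{i=0}^L(1+2^iz)^{2e},\qquad D(z)=H(z)+H(-z)\ge1.$$
For $z\in[\rho/2,1]$, some $2^iz$ lies in $[1,2]$. Hence $H(-z)\le9^{-e}H(z)\le H(z)/(4r)$.

For $c,c'\in G$ let $z_{cc'}=\langle w_c-w_{c'},x\rangle/2$, and define
$$F_c=\prod_{c'\in G\setminus\{c\}}\frac{H(z_{cc'})}{D(z_{cc'})} .$$
The margin gives $F_y\ge3/4$ and $\sum_{c\ne y}F_c\le1/4$. Therefore
$$p_S=\Big(4\sum_{c\in S}F_c-2\Big)\prod_{c<c'}D(z_{cc'})$$
is a polynomial with the required values. It has degree $m=O(r^2\log(2r)\log(2/\rho))$. The 1-norm of coefficients is submultiplicative, so $\Lambda=(2d/\rho)^{O(m)}$. ∎

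Corollary 7 follows from Theorem 5 and part 1, because $r=O(C/B)$.

## D Proofs of Results from Section 5

### D.1 Proof of Theorem 9

We construct a template that is hidden even for $\bar\Gamma$. Applying Definition 8 with $|E|=2$ to the uniform row gives $C<2(C-2)$, so $C\ge5$.

Set $k=\lfloor t/2\rfloor$ and $n=2k+2$. The hidden vector is $z=(z^1,\dots,z^C)$, with one block $z^c\in\mathbb Z_M^n$ for each class. The integer $M$ will be large. All densities are relative to the uniform distribution.

**Step 1: measures on one block.** Put $R=1+\sqrt{n\log(4C)/2}$. Let $\mathcal V$ be the set of multiples of $M$ within distance $RM$ of $n(M-1)/2$. Since $n\le2t$,
$$m:=|\mathcal V|\le2R+1\le4\sqrt{t\log(4C)} .\tag{2}$$
Let $\nu_0,\nu_1,\nu_2$ give mass $M^{-(n-1)}$ to each point $x\in\mathbb Z_M^n$ of, respectively,
$$\{|x|\in\mathcal V\},\qquad\{|x|-1\in\mathcal V\},\qquad\{|x|\equiv1\bmod M,\ |x|-1\notin\mathcal V\}.$$
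Then $\nu_1+\nu_2$ is the uniform distribution on $\{|x|\equiv1\bmod M\}$, which is $(n-1)$-wise uniform.

Let $\zeta$ be the mass of $\nu_2$. On its support, the sum of the first $n-1$ coordinates is more than $(R-1)M$ from $(n-1)(M-1)/2$. Hoeffding's inequality gives
$$\zeta\le2e^{-2(R-1)^2/n}=\frac1{2C}.$$

Fix any $2k$ coordinates, with sum $s$. For $i\in\{0,1\}$, the marginal density of $\nu_i$ at these values is
$$\frac1M\sum_{v\in\mathcal V}\#\{(x,x')\in\{0,\dots,M-1\}^2:x+x'=v+i-s\}.$$
Each count changes by at most one when $i$ changes. Hence
$$\text{the marginal densities of $\nu_0$ and $\nu_1$ on at most $2k$ coordinates differ by at most }m/M.\tag{3}$$

Define
$$\lambda_{\rm win}=\frac{\nu_0}{1-\zeta},\qquad\lambda_{\rm tie}=\frac{\nu_1}{1-\zeta},\qquad\lambda_{\rm out}=\frac{\nu_2}\zeta .$$
If $\zeta=0$, the last measure receives weight zero below and is not needed.

**Step 2: the deleted set.** For $E\subset[C]$ with $|E|\le2k$, put
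$$\omega(E)=\zeta^{|E|}\sum_{i=0}^{2k-|E|}\binom{C-|E|}i(-\zeta)^i .$$
The terms alternate in sign and decrease in size, so $0\le\omega(E)\le\zeta^{|E|}$. Möbius inversion gives $\sum_{E\supset F}\omega(E)=\zeta^{|F|}$ for $|F|\le2k$. Thus $\omega$ is a probability distribution on sets of size at most $t$, under which any $2k$ classes are deleted independently with probability $\zeta$.

Let $\Pi_E$ be the product measure with factor $\lambda_{\rm out}$ on the blocks in $E$ and $\lambda_{\rm tie}$ on the others. On any $2k$ blocks, the mixture $\Pi=\sum_E\omega(E)\Pi_E$ is a product of copies of $\nu_1+\nu_2$. So $\Pi$ is $2k$-wise uniform.

For $c\notin E$, let $\Pi_{E,c}$ be $\Pi_E$ with its $c$-th factor replaced by $\lambda_{\rm win}$. Let $D_{E,c}$ be the density of $\omega(E)(\Pi_{E,c}-\Pi_E)$. On at most $2k$ coordinates, the marginal densities of $\lambda_{\rm tie}$ and $\lambda_{\rm out}$ are bounded by $2$ and $1/\zeta$. Combining this with (3) and $\omega(E)\le\zeta^{|E|}$ gives
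$$\big\|\mathbb E[D_{E,c}\mid z_S]\big\|_\infty\le\frac{2^Cm}M\quad\text{for every set $S$ of at most $2k$ coordinates}.\tag{4}$$
Here and in the next step, expectations are under the uniform distribution.

**Step 3: exact cancellation.** Let $\bar a_c$ be the columns of $\bar\Gamma$, and let $\mathcal A$ be their span. By Definition 8, for each $|E|\le2k$ there is a linear map $A_E:\mathcal A\to\mathbb R^C$ whose values vanish on $E$, with
$$\bar\Gamma A_E=\mathrm{id},\qquad A_E\mathbf 1=\eta^E .$$
These maps do not depend on $M$.

Let $\mathcal F$ be the space of $\mathcal A$-valued functions of $z$ that are sums of functions of at most $k$ coordinates. Equip it with the supremum norm. For $h\in\mathcal F$ define the signed measures
$$\mu_c^h(dz)=\sum_{E\not\ni c}\omega(E)\,\big(A_Eh(z)\big)_c\,\Pi_{E,c}(dz).$$
Let $\mathsf P$ be the $L^2$ projection onto $\mathcal F$. Let $\mathsf Lh$ be the result of applying $\mathsf P$ to the density of $\sum_c\bar a_c\mu_c^h$. We claim that
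$$\|\mathsf L-\mathrm{id}\|\le K/M,\tag{5}$$
where $K$ depends only on $\Gamma$ and $t$.

If each $\Pi_{E,c}$ were replaced by $\Pi_E$, the measure $\sum_c\bar a_c\mu_c^h$ would be $h\Pi$. The density of $h\Pi$ projects to $h$, because $\Pi$ is $2k$-wise uniform. Consequently
$$\mathsf Lh-h=\sum_E\sum_{c\notin E}\mathsf P\big[\bar a_c\,(A_Eh)_c\,D_{E,c}\big].$$

Recall the Hoeffding decomposition $f=\sum_Sf_S$, where
$$f_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathbb E[f\mid z_{S'}],\qquad\mathsf Pf=\sum_{|S|\le k}f_S .$$
It gives
$$\|\mathsf Pf\|_\infty\le3^{Cn}\max_{|S|\le k}\|\mathbb E[f\mid z_S]\|_\infty,\qquad\sum_{|S|\le k}\|h_S\|_\infty\le3^{Cn}\|h\|_\infty .$$
For $|S|,|S'|\le k$,
$$\mathbb E[h_{S'}D_{E,c}\mid z_S]=\mathbb E\big[h_{S'}\,\mathbb E[D_{E,c}\mid z_{S\cup S'}]\bigm|z_S\big],$$
and by (4) this is at most $\|h_{S'}\|_\infty2^Cm/M$ in norm. Summing these bounds and using (2) proves (5).

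For large $M$, the operator $\mathsf L$ is invertible, and $h=\mathsf L^{-1}\mathbf 1$ tends uniformly to $\mathbf 1$ as $M\to\infty$. Then $(A_Eh)_c$ tends uniformly to $\eta_c^E\in(0,2)$ for $c\notin E$. By (3), the mass of $\lambda_{\rm win}$ tends to one. We may therefore fix $M\ge2$, depending only on $\Gamma$ and $t$, so that every $\mu_c^h$ is nonnegative with mass less than 2.

The equation $\mathsf Lh=\mathbf 1$ says that $\sum_c\bar\Gamma(b,c)\mu_c^h$ is a $k$-wise uniform probability distribution for every row $b$. For the uniform row, it shows that the masses of the $\mu_c^h$ sum to $C$.

Put $\mu_c^h/2$ on a common index $0$, and pad. The resulting template is $k$-hidden, and
$$\epsilon_0\ge\frac12-\frac1C\ge\frac3{10}.$$

**Step 4: the margin.** On index $0$, give class $c$ the score
$$-\prod_{v\in\mathcal V}\big(|Z^c|-v\big)^2 .$$
The block of the true class has its sum in $\mathcal V$, so its score is zero. Every other block has sum congruent to $1$ modulo $M$, so its score is at most $-1$. On a private index, give score one to its owner and zero to the other classes.

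Take as features all products of one indicator $\mathbb 1\{J=j\}$ with at most $2m$ indicators of the form $\mathbb 1\{U_{i,i'}=x\}$. Divide them by the square root of their number. Each $|Z^c|$ is a sum of functions of single entries of $U$. So the scores are linear in the unnormalized features, with coefficient norms bounded independently of $N$ and of the key.

The distributions therefore lie in $\mathcal L(d,\rho)$ with $d\le K'N^{2m}$ and $1/\rho\le K'N^m$, where $K'$ depends only on $\Gamma$ and $t$. By Lemma 11, error $1/4$ requires cost at least $N^{k+1}/20$. Letting $N\to\infty$ and using (2),
$$\alpha(\Gamma)\ge\frac{k+1}{3m}\ge\frac1{24}\sqrt{\frac t{\log(4C)}} .\qquad∎$$

### D.2 Proof of Theorem 10

Write $\gamma_b=g_b/\|g_b\|_1$, where the $g_b$ have independent standard exponential entries.

Part 1 holds because proportional columns occur with probability zero.

For part 2, use only the first $C$ bags. They are almost surely linearly independent, so Proposition 4 applies. For a unit vector $u$, the variable $\langle g_b,u\rangle$ has density at most $\sqrt C$, since some $|u_i|\ge C^{-1/2}$. Thus, with probability $1-O(1/C)$, each of $g_1,\dots,g_C$ is at distance at least $C^{-3}$ from the span of the others and has 1-norm at most $C^3$. The inverse of the design then has polynomial norm.

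Part 3 rests on the following lemma.

**Lemma 15.** *Let $\kappa=C-B-1$ and $\delta=\log^3C/\sqrt\kappa$, and suppose $\delta$ is below a small universal constant. Let $\mathsf K$ be the orthogonal projection onto $\ker\bar\Gamma$. There is a number $\vartheta>0$ such that, with probability $1-O(1/C)$, every entry of $\mathsf K/\vartheta-I$ is $O(\delta)$.*

*Proof.* We use concentration for the product exponential measure (Bobkov and Ledoux, 1997). If $f$ is 1-Lipschitz for the Euclidean norm, then $\mathrm{Var}f\le4$ and $\mathbb P(|f-\mathbb Ef|>x)\le c_1e^{-c_2x}$, with universal $c_1,c_2>0$.

Let $\mathsf K_b$ be the projection onto $\{\mathbf 1,g_1,\dots,g_b\}^\perp$, so that $\mathsf K=\mathsf K_B$. Fix $u$ with $\mathsf K_0u\ne0$. Almost surely all $\mathsf K_bu$ are nonzero, and
$$\|\mathsf K_bu\|^2=\|\mathsf K_{b-1}u\|^2\Big(1-\frac{\xi_b^2}{D_b^2}\Big),\qquad\xi_b=\frac{\langle g_b,\mathsf K_{b-1}u\rangle}{\|\mathsf K_{b-1}u\|},\quad D_b=\|\mathsf K_{b-1}g_b\| .$$

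Condition on $g_1,\dots,g_{b-1}$. Both $\xi_b$ and $D_b$ are 1-Lipschitz in $g_b$. Since $\mathsf K_{b-1}\mathbf 1=0$ and $g_b-\mathbf 1$ is centered with identity covariance,
$$\mathbb E\xi_b=0,\qquad\mathbb E\xi_b^2=1,\qquad\mathbb ED_b^2=C-b>\kappa .$$

Let $x$ be a large constant multiple of $\log C$. With probability $1-O(C^{-4})$, every $b$ satisfies $|\xi_b|\le x$ and $|D_b-\sqrt{C-b}|\le x+2$. On this event,
$$\log\Big(1-\frac{\xi_b^2}{D_b^2}\Big)=-\frac{\min(\xi_b^2,x^2)}{C-b}+O\Big(\frac{\log^3C}{(C-b)^{3/2}}\Big).$$
The error terms sum to $O(\delta)$.

The conditional mean of $\min(\xi_b^2,x^2)$ is $1-O(1/C)$, and $\sum_b(C-b)^{-2}\le1/\kappa$. By Azuma's inequality, with probability $1-O(C^{-4})$,
$$\sum_{b=1}^B\frac{\min(\xi_b^2,x^2)-1}{C-b}=O\Big(x^2\sqrt{\frac{\log C}\kappa}+\frac{\log C}C\Big)=O(\delta).$$
With $\vartheta=\exp\big(-\sum_{b\le B}1/(C-b)\big)$, we conclude that
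$$\|\mathsf Ku\|^2=\vartheta\,\|\mathsf K_0u\|^2\,(1+O(\delta)).$$

Apply this to all $u=e_c$ and $u=e_c+e_{c'}$ with $c\ne c'$. For these, $\|\mathsf K_0u\|^2$ equals $1-1/C$ and $2-4/C$. A union bound and polarization finish the proof. ∎

*Proof of part 3.* For $A$ large, Lemma 15 applies. Let $H=\mathsf K/\vartheta$, and suppose the entries of $H-I$ are at most $A_1\delta$ in absolute value. Put $t=\lfloor1/(3A_1\delta)\rfloor$, which is at least 2 for large $A$.

Let $|E|\le t$. The principal submatrix $H_{EE}$ is within $1/3$ of the identity in the matrix $\infty$-norm, so it is invertible. The columns of $H$ lie in $\ker\bar\Gamma$. Hence for each $c\in E$, some kernel vector agrees with $e_c$ on $E$. This vector expresses column $c$ of $\bar\Gamma$ through the columns outside $E$, which is condition 1 of Definition 8.

Next let $v=H_{EE}^{-1}\mathbf 1$, so that $\|v\|_\infty\le3/2$. The kernel vector $H_{\cdot E}\,v$ equals one on $E$ and is at most $1/2$ in absolute value elsewhere. Thus $\eta^E=\mathbf 1-H_{\cdot E}\,v$ satisfies condition 2.

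So $\Gamma$ tolerates $t=\Omega(\sqrt{C-B}/\log^3C)$ deletions, and Theorem 9 gives the stated bound. ∎
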